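# Optimal Convex Regularization: Selecting Among Many Models with a Single Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties are the standard way to exploit structure in regression, denoising and compressed sensing. Their sharpest guarantees, however, concern special models or well-conditioned designs. For a general family of models, the known optimal procedures search over the family or average across it, and several classes of convex penalties provably fall short. We show that **convexity itself costs only a constant factor**: any countable family of convex penalties can be merged into one convex penalty that competes with the best member at every signal. As a result, for every design matrix, least squares with a suitable seminorm attains the prediction rate of best subset selection. Likewise, for any union of $M$ subspaces of dimension $k$, one convex program recovers each signal from $O(k+\log M)$ Gaussian measurements. The penalty is built from Brenier potentials. For any data distribution, we also prove that its Brenier potential is within a factor $3$ of the best convex penalty in noise sensitivity. The results are statistical, and we do not claim that the penalties can be evaluated efficiently.

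## 1 Introduction

Many estimation problems assume that the signal lies near one of $M$ models of dimension $k$. Searching over the models gives denoising risk of order $\sigma^2(k+\log M)$ (Birgé and Massart, 2001). It also gives stable recovery from $O(k+\log M)$ random measurements (Blumensath and Davies, 2009). Neither result requires any condition on how the models are positioned.

Convex penalties are known to match these bounds in special cases. The fast rate of the Lasso needs **conditions on the design** (Bickel et al., 2009). Without such conditions, every coordinate-separable convex penalty can be slow (Zhang et al., 2017). For matrices that are both sparse and of low rank, combinations of the usual norms need **too many measurements** (Oymak et al., 2015). Each of these lower bounds treats a restricted class of penalties. To our knowledge, it has remained open whether the obstacle is convexity itself. A related question asks for the best convex penalty for a given model or data source (Leong et al., 2022; Traonmilin et al., 2024).

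**Contributions.** We answer both questions up to universal constants.

- For every data distribution, we identify a convex penalty whose noise sensitivity is within a factor $3$ of optimal (§3.1). It is exactly optimal for a risk integrated over noise levels (§3.4).
- We prove that **any** countable family of convex penalties can be merged into **one**, with a guarantee at **every** signal (§3.1).
- We deduce convex oracle inequalities for model selection and for sparse regression with arbitrary design (§4.1). We also obtain convex recovery of unions of subspaces, sparse low-rank matrices, generative models and manifolds (§4.2).

## 2 Background and Related Works

We review convex regularization (§2.1), model selection (§2.2) and the facts about optimal transport that we use (§2.3).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $G$ for a vector with law $\gamma$. Logarithms are natural. A *penalty* is a proper lower semicontinuous convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Its conjugate is $f^*$ and its subdifferential is $\partial f$.

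### 2.1 Convex Regularization

Given $y=x+\sigma G$, the penalized estimator and its risk are

$$
\hat x=\operatorname{prox}_{\sigma f}(y):=\arg\min_z\Big\{\tfrac12\|y-z\|^2+\sigma f(z)\Big\},\qquad R_\sigma(f,x):=\mathbb E\|\hat x-x\|^2. \tag{1}
$$

For a closed convex set $K$, put $D(K):=\mathbb E\operatorname{dist}^2(G,K)$, with $D(\emptyset)=\infty$. The *noise sensitivity* of $f$ at $x$ is

$$
D_f(x):=D(\partial f(x)).
$$

This quantity controls both denoising and recovery (Chandrasekaran et al., 2012; Amelunxen et al., 2014; Oymak and Hassibi, 2016). The next statement is essentially known. We include a proof because our penalties may take the value $+\infty$.

**Proposition 1 (Denoising and Recovery).** *Let $f$ be a penalty and $x\in\mathbb R^d$.*

*(a) For all $x'\in\mathbb R^d$ and $\sigma>0$,*
$$R_\sigma(f,x)\le\|x-x'\|^2+\sigma^2D_f(x').$$
*Moreover, $D_f(x)=\sup_{\sigma>0} R_\sigma(f,x)/\sigma^2=\lim_{\sigma\to0}R_\sigma(f,x)/\sigma^2$.*

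*(b) Let $\Phi\in\mathbb R^{m\times d}$ have independent standard Gaussian entries, and let $\|y-\Phi x\|\le\eta$. Suppose that $t>0$ and $\kappa:=\sqrt{m-1}-\sqrt{D_f(x)}-t>0$. With probability at least $1-e^{-t^2/2}$, every solution of*
$$\min_z f(z)\quad\text{subject to}\quad\|\Phi z-y\|\le\eta \tag{2}$$
*lies within $2\eta/\kappa$ of $x$. For $\eta=0$, the signal $x$ is then the unique solution.*

### 2.2 Model Selection

Let $V_j$ be subspaces with weights $w_j>0$ such that $\sum_jw_j\le1$. Penalized selection of one subspace has risk at most a constant times

$$
\inf_j\Big\{\operatorname{dist}^2(x,V_j)+\sigma^2\big(1+\dim V_j+\log(1/w_j)\big)\Big\}
$$

(Birgé and Massart, 2001). Exponential weights (Leung and Barron, 2006) and $Q$-aggregation (Dai et al., 2014) achieve coefficient $1$ on the approximation term. These procedures select or mix fitted models. They are not given by (1) with a convex penalty fixed before the data are seen.

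### 2.3 Optimal Transport

**Brenier potentials.** For every probability measure $\mu$ on $\mathbb R^d$, there is a convex $\varphi_\mu:\mathbb R^d\to\mathbb R$ with $\nabla\varphi_\mu(G)\sim\mu$. It is unique up to an additive constant (Brenier, 1991; McCann, 1995). We call

$$\Psi_\mu:=\varphi_\mu^*$$

the *Brenier penalty* of $\mu$. Since $y\in\partial\Psi_\mu(x)$ is equivalent to $x\in\partial\varphi_\mu(y)$, the set $\partial\Psi_\mu(x)$ is nonempty for $\mu$-almost every $x$, and

$$\gamma(\partial\Psi_\mu(x))=\mu(\{x\})\qquad\text{for all }x. \tag{3}$$

**Transport onto a convex set.** Let $F$ be closed and convex with $\gamma(F)>0$. Let $T=\nabla\varphi_\mu$ for $\mu=\gamma(\cdot\mid F)$. Then $T$ is $1$-Lipschitz (Caffarelli, 2000) and takes values in $F$. It satisfies the Monge–Ampère equation almost everywhere (McCann, 1997):

$$e^{-\|T(g)\|^2/2}\det\nabla T(g)=\gamma(F)\,e^{-\|g\|^2/2}. \tag{4}$$

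## 3 Optimal Convex Regularization

We construct the penalty in §3.1 and comment on computation in §3.2. We then compare with earlier results (§3.3) and give further properties (§3.4). Proofs are in Appendix A.

### 3.1 Theory: Constructing the Penalty

The subdifferentials of a convex function at distinct points overlap only in null sets. Their Gaussian measures therefore sum to at most one, as in Kraft's inequality for codes. By (3), the Brenier penalty divides this budget according to $\mu$, like a Shannon code.

Talagrand's (1996) inequality gives $D(F)\le2\log(1/\gamma(F))$. Hence $D_{\Psi_\mu}(x)\le2\log(1/\mu(\{x\}))$. This handles finitely many signals, but the bound diverges when we discretize even a single line. We need a relative form of Talagrand's inequality, in which $F$ may be thin wherever a reference set is thin too.

For $\lambda\in(0,1)$, define

$$
\beta_\lambda:=\frac2\lambda\log\frac1{1-\lambda}>2,\qquad C_\lambda:=\frac{9\beta_\lambda^2}{8\beta_\lambda-4}.
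$$

Then $C_{1/2}<4$, and $C_\lambda\to3$ as $\lambda\to0$.

**Lemma 1 (Main Comparison Lemma).** *Let $F,K\subset\mathbb R^d$ be closed and convex, with $\gamma(F)>0$ and $K\ne\emptyset$. For every $\lambda\in(0,1)$,*

$$
\gamma\Big((1-\lambda)F+\tfrac32\lambda K\Big)\ \ge\ \gamma(F)\exp\Big(\tfrac\lambda2\big[D(F)-C_\lambda D(K)\big]\Big).
$$

**One data distribution.** Take $F=\partial\Psi_\mu(x)$ and $K=\partial f(x)$ for a competing penalty $f$. The sums in Lemma 1 lie in subdifferentials of a single convex function, so they obey the same budget. This gives an analogue of the competitive optimality of the Shannon code (Cover and Thomas, 2006).

**Theorem 1 (Optimality of the Brenier Penalty).** *Let $\mu$ be any probability measure on $\mathbb R^d$ and $X\sim\mu$. For every penalty $f$ and every $\lambda\in(0,1)$,*

$$
\mathbb E\exp\Big(\tfrac\lambda2\big[D_{\Psi_\mu}(X)-C_\lambda D_f(X)\big]\Big)\le1, \tag{5}
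$$

*where $e^{-\infty}=0$. In particular,*

$$
\mathbb E\,D_{\Psi_\mu}(X)\le3\inf_f\mathbb E\,D_f(X). \tag{6}
$$

**All signals at once.** The penalty $\Psi_\mu$ does not depend on the competitor, so (5) can be summed over a weighted family of competitors. In addition, $D_f(x)$ is convex as a function of $f$. A minimax argument then removes the distribution $\mu$ and yields our main result.

**Theorem 2 (Merging Penalties).** *Let $(f_j)$ be a nonempty finite or countable family of penalties on $\mathbb R^d$. Let $w_j>0$ with $\sum_jw_j\le1$. For every $\lambda\in(0,1)$, there is a penalty $f$ such that*

$$
D_f(x)\le\inf_j\Big\{C_\lambda D_{f_j}(x)+\frac2\lambda\log\frac1{w_j}\Big\}\qquad\text{for all }x\in\mathbb R^d. \tag{7}
$$

*In particular, there is a penalty $f$ with*

$$
D_f(x)\le4\inf_j\Big\{D_{f_j}(x)+\log\frac1{w_j}\Big\}\qquad\text{for all }x\in\mathbb R^d. \tag{8}
$$

*If every $f_j$ is even and positively homogeneous, then $f$ can be chosen with these properties.*

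### 3.2 Computational Aspects

If $\mu$ has atoms $x_1,\dots,x_n$ with masses $\mu_i$, then $\varphi_\mu(y)=\max_i\{\langle x_i,y\rangle-c_i\}$. The vector $c$ minimizes the convex function

$$\sum_i\mu_ic_i+\mathbb E\max_i\{\langle x_i,G\rangle-c_i\}$$

(Aurenhammer et al., 1998). Estimator (1) is then a quadratic program over the simplex in $\mathbb R^n$. The penalty of Theorem 2 is obtained as a limit of averages of such piecewise linear penalties. We give no bound on the number of pieces needed to approximate it.

### 3.3 Relation to Prior Works

**Sparse regression.** Zhang et al. (2017) construct designs on which coordinate-separable convex penalties have average prediction error of order $n^{-1/2}$. Best subset selection achieves order $n^{-1}$ there, up to a logarithm. Kelner et al. (2021) prove lower bounds for the preconditioned Lasso. SLOPE attains the sharp minimax risk for orthogonal and independent Gaussian designs (Su and Candès, 2016). Corollary 2 gives the fast rate for every fixed design, so the slow-rate bound cannot extend to all convex penalties.

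**Simultaneous structure.** For flat rank-one $n\times n$ matrices supported on an $s\times s$ block, combinations of the $\ell_1$ and nuclear norms need order $\min\{s^2,n\}$ measurements (Oymak et al., 2015). Specially designed atomic norms overcome this for rank one (Richard et al., 2014; McRae et al., 2023). Corollary 3 covers all ranks, with no condition on the entries or singular values.

**Optimal regularizers.** Leong et al. (2022) optimize the expected value of a gauge under a volume normalization. Traonmilin et al. (2024) optimize compliance measures, mainly for sparse and low-rank models. Theorem 1 concerns estimation error directly and compares against all convex penalties.

**Barriers for convex penalties.** Celentano and Montanari (2022) and Tan et al. (2026) separate convex estimators from Bayesian ones in exact high-dimensional asymptotics. Our benchmark is model selection up to constants, so the results are compatible.

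**Transport techniques.** Interpolating monotone maps and applying a determinant inequality is a classical route to Brunn–Minkowski and Gaussian inequalities (McCann, 1997; Cordero-Erausquin, 2002). Lemma 1 follows this route with a metric projection as the second map, which allows $K$ to have measure zero. Fukumizu et al. (2026) observe that the proximal map of a Brenier potential exactly removes noise that is optimally coupled to the signal. Our noise is independent of the signal.

### 3.4 Theory: Properties of the Penalty

The Brenier penalty is exactly optimal for one natural way of combining noise levels. This follows from an integration identity of Kornilov et al. (2024, Lemma 2).

**Proposition 2 (Exact Optimality Across Noise Levels).** *Let $X\sim\mu$ have a finite second moment. Up to an additive constant, $\Psi_\mu$ is the unique penalty minimizing*

$$\int_0^\infty\mathbb E\,R_\sigma(f,X)\,\frac{d\sigma}{\sigma^2}.$$

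**Size of the constants.** The factor $3$ in (6) cannot be replaced by a number below $2$. Indeed, for $\mu=\gamma$ we have $\Psi_\mu=\frac12\|\cdot\|^2$ and $\mathbb ED_{\Psi_\mu}(X)=2d$, while the zero penalty has sensitivity $d$.

The coefficient $2/\lambda$ in (7) can be made arbitrarily close to $2$, and no coefficient below $2$ is possible. To see this, apply (7) to the indicators of the $\binom dk$ coordinate subspaces of dimension $k$, with equal weights. The minimax risk over $k$-sparse vectors is $(2+o(1))\sigma^2k\log(d/k)$ as $k/d\to0$ (Donoho et al., 1992; Su and Candès, 2016).

## 4 Illustrations

We apply (8) to estimation (§4.1) and to recovery from random measurements (§4.2).

### 4.1 Model Selection and Sparse Regression

**Corollary 1 (Convex Model Selection).** *Let $(V_j)$ be a finite or countable family of affine subspaces, with weights $w_j>0$ and $\sum_jw_j\le1$. There is a penalty $f$ such that, for all $x$ and all $\sigma>0$,*

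$$
R_\sigma(f,x)\le\inf_j\Big\{\operatorname{dist}^2(x,V_j)+4\sigma^2\Big(\dim V_j+\log\frac1{w_j}\Big)\Big\}.
$$

Proximal maps are $1$-Lipschitz. Thus this oracle inequality is attained by an estimator that never amplifies a perturbation of the data.

**Corollary 2 (Fast Rate for Every Design).** *For every matrix $B\in\mathbb R^{n\times p}$, there is a seminorm $N$ on $\mathbb R^p$ with the following property. Let $x\in\mathbb R^n$, $\sigma>0$, $y=x+\sigma G$, and*

$$\hat\theta\in\arg\min_\theta\Big\{\tfrac12\|y-B\theta\|^2+\sigma N(\theta)\Big\}.$$

*Then, for every $1\le k\le p$ and every $\theta$ with at most $k$ nonzero entries,*

$$
\mathbb E\|B\hat\theta-x\|^2\le\|B\theta-x\|^2+4\sigma^2k\log\frac{15p}k .
$$

The seminorm depends only on $B$. No restricted eigenvalue, compatibility or normalization condition is needed.

### 4.2 Recovery from Gaussian Measurements

**Corollary 3 (Convex Recovery).** *For each set $\Sigma$ below, there is a penalty $f$ satisfying the stated bound at every $x\in\Sigma$.*

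| | Model $\Sigma$ | Bound on $D_f(x)$ |
|---|---|---|
| (i) | Union of $M$ affine subspaces of dimension at most $k$ | $4k+4\log M$ |
| (ii) | Range of a network with $k$ inputs, $L$ ReLU layers of width at most $W$, and affine output | $4k+4kL\log(W+1)$ |
| (iii) | $n\times n$ matrices of rank at most $r$ supported on some $s\times s$ submatrix, where $1\le r\le s\le n$ | $28rs+8s\log(en/s)$ |
| (iv) | Compact $k$-dimensional $C^2$ submanifold of $\mathbb R^d$ without boundary, of reach at least $\tau$, covered by $M$ balls of radius $\tau/\sqrt d$ | $8k+16+4\log M$ |

By Proposition 1(b), program (2) recovers each $x\in\Sigma$ with high probability once $m$ exceeds a constant multiple of the bound. Recovery is exact without noise and stable with it. These counts are of the order known for nonconvex decoders or stable embeddings of the same models (Blumensath and Davies, 2009; Bora et al., 2017; Oymak et al., 2015; Baraniuk and Wakin, 2009).

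## 5 Discussion

**Potential impact.** In the settings above, the gaps between familiar convex methods and combinatorial search come from restrictions on the form or computational cost of the penalty. A lower bound that uses convexity alone cannot separate the two beyond constants in these rates. Theorem 1 also gives learned convex regularizers a concrete target: the transport potential from the data to the Gaussian.

**Limitations** are listed in Appendix B.

## A Proofs and auxiliary statements

We use the following standard facts about a penalty $f$. The graph of $\partial f$ is nonempty and closed. It is monotone: $\langle x-x',y-y'\rangle\ge0$ for $y\in\partial f(x)$ and $y'\in\partial f(x')$. Finally, $y\in\partial f(x)$ if and only if $\operatorname{prox}_f(x+y)=x$.

**Proof of Proposition 1** (Denoising and Recovery)

(a) We use the monotonicity argument of Koltchinskii et al. (2011). Fix $g\in\mathbb R^d$, let $z_\sigma=\operatorname{prox}_{\sigma f}(x+\sigma g)$, and let $\xi\in\partial f(x')$. Since $g-(z_\sigma-x)/\sigma\in\partial f(z_\sigma)$,

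$$
2\langle z_\sigma-x',z_\sigma-x\rangle\le2\sigma\langle z_\sigma-x',g-\xi\rangle\le\|z_\sigma-x'\|^2+\sigma^2\|g-\xi\|^2 .
$$

The left side equals $\|z_\sigma-x'\|^2+\|z_\sigma-x\|^2-\|x-x'\|^2$. Minimizing over $\xi$ and integrating over $g$ proves the inequality. Taking $x'=x$ gives $R_\sigma(f,x)\le\sigma^2D_f(x)$.

Suppose that $(z_\sigma-x)/\sigma\to v$ along a sequence $\sigma\to0$. Then $g-v\in\partial f(x)$, because the graph is closed. Hence $\liminf_{\sigma\to0}\|z_\sigma-x\|/\sigma\ge\operatorname{dist}(g,\partial f(x))$. Fatou's lemma completes the proof of (a).

(b) Let $U=\{(z-x)/\|z-x\|:z\ne x,\ f(z)\le f(x)\}$. If $U$ is empty, there is nothing to prove. For $v\in U$ and $\xi\in\partial f(x)$, we have $\langle\xi,v\rangle\le0$, so $\langle G,v\rangle\le\|G-\xi\|$. Thus $\mathbb E\sup_{v\in U}\langle G,v\rangle\le\sqrt{D_f(x)}$.

Gordon's theorem (see Tropp, 2015) states that, with probability at least $1-e^{-t^2/2}$,

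$$\inf_{v\in U}\|\Phi v\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in U}\langle G,v\rangle-t.$$

The right side is at least $\kappa$. Every feasible $z$ with $f(z)\le f(x)$ then satisfies $\kappa\|z-x\|\le\|\Phi(z-x)\|\le2\eta$. ∎

The next lemma is used to prove Lemma 1.

**Lemma 2 (Determinant Inequality).** *Let $A\succ0$ and $0\preceq P\preceq I$ be symmetric $d\times d$ matrices, and let $\lambda\in(0,1)$. Then*

$$
\log\frac{\det((1-\lambda)A+\lambda P)}{\det A}\ge\lambda\operatorname{tr}(P-A)+\log(1-\lambda)\operatorname{tr}(I-P).
$$

*Proof.* The left side is concave in $P$ and the right side is affine. Every admissible $P$ is a convex combination of orthogonal projections. We may therefore assume that $P=QQ^\top$, where $Q$ has orthonormal columns $q_1,\dots,q_r$. Choose them so that $Q^\top A^{-1}Q$ is diagonal. By Sylvester's determinant identity, the left side equals

$$
(d-r)\log(1-\lambda)+\sum_{i=1}^r\log\big(1-\lambda+\lambda\,q_i^\top A^{-1}q_i\big).
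$$

Put $a_i=q_i^\top Aq_i$. Cauchy–Schwarz gives $q_i^\top A^{-1}q_i\ge1/a_i$. By concavity of the logarithm, the $i$-th summand is at least $-\lambda\log a_i\ge\lambda(1-a_i)$. Finally, $\sum_ia_i\le\operatorname{tr}A$ and $r=\operatorname{tr}P$. ∎

**Proof of Lemma 1** (Main Comparison Lemma)

Write $E=(1-\lambda)F+\frac32\lambda K$ and $\beta=\beta_\lambda$. Let $T$ be the map in (4), and let $\Pi$ be the metric projection onto $\frac32K$. Both are $1$-Lipschitz gradients of convex functions. The map

$$S:=(1-\lambda)T+\lambda\Pi$$

takes values in $E$. On a set $\Omega$ of full measure, the Jacobians $A=\nabla T$ and $P=\nabla\Pi$ exist and are symmetric, $0\preceq P\preceq I$, and (4) holds. In particular, $A\succ0$ on $\Omega$.

*Step 1: change of variables.* Let $g\in\Omega$ and $v\ne0$. The function $t\mapsto\langle S(g+tv),v\rangle$ is nondecreasing and has a positive derivative at $0$. Hence $S$ is injective on $\Omega$. The area formula and (4) give

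$$
\gamma(E)\ge\int_\Omega\frac{e^{-\|S\|^2/2}}{(2\pi)^{d/2}}\det\nabla S\,dg=\gamma(F)\,\mathbb E\Big[e^{(\|T\|^2-\|S\|^2)/2}\,\frac{\det\nabla S}{\det A}\Big].
$$

Inside expectations, all maps are evaluated at $G$. By Lemma 2 and Jensen's inequality,

$$
\log\frac{\gamma(E)}{\gamma(F)}\ge\mathbb E\Big[\frac{\|T\|^2-\|S\|^2}2+\lambda\operatorname{tr}(P-A)-\frac{\lambda\beta}2\operatorname{tr}(I-P)\Big]. \tag{9}
$$

Every term is integrable, since the maps are Lipschitz.

*Step 2: integration by parts.* Put $u=T(G)-G$ and $h=G-\Pi(G)$, so that $S(G)=G+(1-\lambda)u-\lambda h$. Convexity of the squared norm gives

$$
\begin{aligned}
\|T\|^2-\|S\|^2&=2\lambda\langle G,u+h\rangle+\|u\|^2-\|(1-\lambda)u-\lambda h\|^2\\
&\ge2\lambda\langle G,u+h\rangle+\lambda\|u\|^2-\lambda\|h\|^2 .
\end{aligned}
$$

Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(P-A)=-\mathbb E\langle G,u+h\rangle,\qquad \mathbb E\operatorname{tr}(I-P)=\mathbb E\langle G,h\rangle.$$

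The terms containing $\langle G,u+h\rangle$ cancel in (9), which leaves

$$
\log\frac{\gamma(E)}{\gamma(F)}\ge\frac\lambda2\,\mathbb E\big[\|u\|^2-\|h\|^2-\beta\langle G,h\rangle\big]. \tag{10}
$$

*Step 3: the projection terms.* Let $\xi$ be the point of $K$ nearest to $G$, and put $\rho=\|G-\xi\|$. Since $\frac32\xi\in\frac32K$, the variational inequality for the projection gives

$$
0\ge\big\langle h,\tfrac32\xi-\Pi(G)\big\rangle=\tfrac12\langle G,h\rangle+\tfrac32\langle h,\xi-G\rangle+\|h\|^2 .
$$

Therefore $\langle G,h\rangle\le3\rho\|h\|-2\|h\|^2$. Maximizing a quadratic in $\|h\|$, we obtain

$$
\|h\|^2+\beta\langle G,h\rangle\le3\beta\rho\|h\|-(2\beta-1)\|h\|^2\le\frac{9\beta^2}{8\beta-4}\,\rho^2=C_\lambda\rho^2 .
$$

Now $\mathbb E\rho^2=D(K)$. Also $\mathbb E\|u\|^2\ge D(F)$, because $T(G)\in F$. Substituting into (10) proves the lemma. ∎

Both theorems are first proved on finite sets. The following lemma lets us pass to the limit.

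**Lemma 3 (Compactness).** *Let $g_n$ be penalties such that the graphs of $\partial g_n$ all meet one bounded set. After passing to a subsequence, there is a penalty $g$ with two properties:*

1. *Every limit point of a sequence $(x_n,y_n)$ with $y_n\in\partial g_n(x_n)$ lies in the graph of $\partial g$.*
2. *If $x_n\to x$, then $D_g(x)\le\liminf_nD_{g_n}(x_n)$.*

*In addition, $D_f$ is lower semicontinuous for every penalty $f$.*

*Proof.* The maps $\operatorname{prox}_{g_n}$ are $1$-Lipschitz. By the assumption, they are bounded at the origin uniformly in $n$. By Arzelà–Ascoli, a subsequence converges locally uniformly.

A map is the proximal map of a penalty if and only if it is a $1$-Lipschitz gradient of a convex function (Moreau, 1965). This property passes to locally uniform limits. The limit is therefore $\operatorname{prox}_g$ for some penalty $g$. Passing to the limit in $\operatorname{prox}_{g_n}(x_n+y_n)=x_n$ proves property 1.

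Applying property 1 to nearest points gives

$$\operatorname{dist}(v,\partial g(x))\le\liminf_n\operatorname{dist}(v,\partial g_n(x_n))\qquad\text{for every }v.$$

Fatou's lemma proves property 2. The same argument, applied to the closed graph of a single $\partial f$, proves the last claim. ∎

**Proof of Theorem 1** (Optimality of the Brenier Penalty)

*Step 1: finite support.* Let $\mu$ have distinct atoms $x_1,\dots,x_n$ with masses $\mu_i>0$. Put $F_i=\partial\Psi_\mu(x_i)$ and $K_i=\partial f(x_i)$. By (3), $\gamma(F_i)=\mu_i$. Indices with $K_i=\emptyset$ contribute zero to (5), and we discard them.

Let $E_i=(1-\lambda)F_i+\frac32\lambda K_i$. Monotonicity of both subdifferentials gives

$$\langle y-y',x_i-x_l\rangle\ge0\qquad\text{for }y\in E_i,\ y'\in E_l.$$

For $i\ne l$, the intersection $E_i\cap E_l$ therefore lies in a hyperplane. Hence $\sum_i\gamma(E_i)\le1$. By Lemma 1,

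$$
\sum_i\mu_i\exp\Big(\tfrac\lambda2\big[D(F_i)-C_\lambda D(K_i)\big]\Big)\le\sum_i\gamma(E_i)\le1,
$$

which is (5).

*Step 2: general $\mu$.* Put $\omega(x)=\exp(-\frac\lambda2C_\lambda D_f(x))\in[0,1]$. This function is Borel by Lemma 3. The empirical laws of independent copies of $(X,\omega(X))$ converge weakly almost surely. Fix a realization for which they do, and apply Skorokhod's representation. We obtain random vectors $X_n$ with finitely supported laws $\mu_n$ such that

$$X_n\to X\quad\text{and}\quad\omega(X_n)\to\omega(X)\quad\text{almost surely}.$$

Let $\pi_n$ be the law of $(\nabla\varphi_{\mu_n}(G),G)$. It is supported on the graph of $\partial\Psi_{\mu_n}$. The sequence $\pi_n$ is tight, so these graphs meet one bounded set. Pass to a subsequence along which Lemma 3 gives a limit $g$ of $\Psi_{\mu_n}$, and along which $\pi_n$ converges weakly to a coupling $\pi$ of $\mu$ and $\gamma$.

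Every point in the support of $\pi$ is a limit of points in the supports of $\pi_n$. Hence $x\in\partial g^*(y)$ for $\pi$-almost every $(x,y)$. The convex function $g^*$ is thus finite almost everywhere, and so everywhere. Its gradient pushes $\gamma$ to $\mu$. By uniqueness, $g=\Psi_\mu$ up to a constant. Lemma 3, Fatou's lemma and Step 1 now give

$$
\mathbb E\Big[\omega(X)e^{\frac\lambda2D_{\Psi_\mu}(X)}\Big]\le\liminf_n\mathbb E\Big[\omega(X_n)e^{\frac\lambda2D_{\Psi_{\mu_n}}(X_n)}\Big]\le1 .
$$

*Step 3: the mean bound.* If $\mathbb ED_f(X)<\infty$, then (5) and $e^t\ge1+t$ give $\mathbb ED_{\Psi_\mu}(X)\le C_\lambda\mathbb ED_f(X)$. Letting $\lambda\to0$ proves (6). ∎

**Proof of Theorem 2** (Merging Penalties)

Let $b(x)$ denote the right side of (7). The set $\{b<\infty\}$ is nonempty.

*Step 1: a bound on average.* For every $x$,

$$e^{-\lambda b(x)/2}\le\sum_jw_j\,e^{-\lambda C_\lambda D_{f_j}(x)/2}.$$

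Let $X\sim\mu$ be finitely supported in $\{b<\infty\}$. Summing (5) over $j$ with weights $w_j$ gives $\mathbb E\exp(\frac\lambda2[D_{\Psi_\mu}(X)-b(X)])\le1$. By Jensen's inequality,

$$\mathbb ED_{\Psi_\mu}(X)\le\mathbb E\,b(X). \tag{11}$$

*Step 2: convexity in the penalty.* Let $g,g'$ be penalties finite at $x$, and let $t\in(0,1)$. Then $\partial(tg+(1-t)g')(x)\supset t\,\partial g(x)+(1-t)\,\partial g'(x)$. Averaging the points of $\partial g(x)$ and $\partial g'(x)$ nearest to $G$ shows that

$$D_{tg+(1-t)g'}(x)\le tD_g(x)+(1-t)D_{g'}(x). \tag{12}$$

*Step 3: finitely many signals.* Fix distinct points $x_1,\dots,x_n\in\{b<\infty\}$. Let $\mathcal G$ be the convex hull of the Brenier penalties of distributions whose support is exactly this set. Define

$$\mathcal V=\{v\in\mathbb R^n:\ \text{some }g\in\mathcal G\text{ has }D_g(x_i)\le v_i\text{ for all }i\}.$$

This set is nonempty, lies in $[0,\infty)^n$, and is closed under increasing coordinates. It is convex by (12).

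We claim that $\mathbf b=(b(x_i))_{i\le n}$ lies in its closure. Otherwise, strict separation gives a vector $a$ with

$$\langle a,\mathbf b\rangle<\inf_{v\in\mathcal V}\langle a,v\rangle.$$

Since coordinates of $v$ can be increased freely, $a\ge0$. Since $v\ge0$, the strict inequality survives adding a small positive number to every $a_i$. After normalization, $a$ is a distribution with full support on $\{x_1,\dots,x_n\}$. Its Brenier penalty contradicts (11).

Hence, for every $\varepsilon>0$, some penalty $g$ satisfies $D_g(x_i)\le b(x_i)+\varepsilon$ for all $i\le n$.

*Step 4: all signals.* Choose a sequence $(x_i)$, with repetitions allowed, such that the pairs $(x_i,b(x_i))$ form a dense subset of $\{(x,b(x)):b(x)<\infty\}$. By Step 3, there are penalties $g_n$ with $D_{g_n}(x_i)\le b(x_i)+1/n$ for $i\le n$. We have

$$\operatorname{dist}(0,\partial g_n(x_1))\le\sqrt d+\sqrt{b(x_1)+1},$$

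so Lemma 3 applies. It gives a penalty $f$ with $D_f(x_i)\le b(x_i)$ for every $i$. Density and lower semicontinuity of $D_f$ yield $D_f\le b$ everywhere. This proves (7), and $\lambda=1/2$ gives (8).

*Step 5: homogeneity.* Suppose that all $f_j$ are even and positively homogeneous. Then $b(tx)=b(x)$ for $t\ne0$. Also $b(0)<\infty$, since $\partial f_j(0)$ contains every subgradient of $f_j$. Thus $f(0)$ is finite, and we normalize $f(0)=0$. By (12), we may replace $f$ with $\frac12(f(x)+f(-x))$.

The functions $f^{(n)}(x)=f(nx)/n$ increase pointwise to an even, positively homogeneous penalty $f^{(\infty)}$. They satisfy $D_{f^{(n)}}(x)=D_f(nx)\le b(x)$.

Suppose that $y_n\in\partial f^{(n)}(x)$ and $y_n\to y$ along a subsequence. Pass to the limit in

$$f^{(n)}(z)\ge f^{(n)}(x)+\langle y_n,z-x\rangle.$$

The choice $z=0$ shows that $f^{(\infty)}(x)<\infty$, and general $z$ shows that $y\in\partial f^{(\infty)}(x)$. As in Lemma 3, Fatou's lemma gives $D_{f^{(\infty)}}\le b$. ∎

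**Proof of Proposition 2** (Exact Optimality Across Noise Levels)

We use the identity

$$
\int_0^\infty\|\operatorname{prox}_{\sigma f}(x+\sigma y)-x\|^2\,\frac{d\sigma}{\sigma^2}=2\big[f(x)+f^*(y)-\langle x,y\rangle\big]. \tag{13}
$$

Kornilov et al. (2024, Lemma 2) state it for finite $f$, in the variable $t=\sigma/(1+\sigma)$. To cover all penalties, put

$$e(s)=\min_z\Big\{f(z)-\langle y,z\rangle+\tfrac s2\|z-x\|^2\Big\},\qquad s=1/\sigma.$$

The minimizer is $z_s=\operatorname{prox}_{\sigma f}(x+\sigma y)$. The function $e$ is finite and concave on $(0,\infty)$, with supergradient $\frac12\|z_s-x\|^2$. It tends to $-f^*(y)$ as $s\to0$. By lower semicontinuity, it tends to $f(x)-\langle x,y\rangle$ as $s\to\infty$. Integrating the supergradient gives (13).

Average (13) over independent $X$ and $G$. Both $f$ and $f^*$ have affine minorants, so the expectations are well defined. The integrated risk equals $2[\mathbb Ef(X)+\mathbb Ef^*(G)]$. Since $\nabla\varphi_\mu(G)\sim\mu$, the Fenchel–Young inequality bounds this below by the finite number $2\mathbb E\langle\nabla\varphi_\mu(G),G\rangle$.

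Equality holds exactly when $\nabla\varphi_\mu(G)\in\partial f^*(G)$ almost surely. This means that $f^*-\varphi_\mu$ is constant. ∎

**Proof of Corollary 1** (Convex Model Selection)

Let $f_j$ equal $0$ on $V_j$ and $+\infty$ elsewhere. For $x'\in V_j$, the set $\partial f_j(x')$ is the orthogonal complement of the direction space of $V_j$. Hence $D_{f_j}(x')=\dim V_j$. Apply (8), and then Proposition 1(a) with $x'$ the projection of $x$ onto $V_j$. ∎

**Proof of Corollary 2** (Fast Rate for Every Design)

Work in the column space $V$ of $B$. For each nonempty $J\subset\{1,\dots,p\}$, let $V_J$ be the span of the columns indexed by $J$, and put $w_J=2^{-|J|}\binom p{|J|}^{-1}$. These weights sum to at most one.

Apply the homogeneous case of (8) to the indicators of the $V_J$. For $|J|=k$ and $x'\in V_J$, the resulting penalty satisfies

$$D_f(x')\le4\big(k+k\log2+k\log(ep/k)\big)\le4k\log(15p/k).$$

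It is even, sublinear and finite on $V=V_{\{1,\dots,p\}}$. Thus $N(\theta)=f(B\theta)$ is a seminorm.

Let $P_V$ be the orthogonal projection onto $V$. Then $B\hat\theta=\operatorname{prox}_{\sigma f}(P_Vy)$, and $P_VG$ is standard Gaussian in $V$. Apply Proposition 1(a) in $V$ to the signal $P_Vx$ with $x'=B\theta$. Adding $\|x-P_Vx\|^2$ to both sides proves the claim. ∎

**Proof of Corollary 3** (Convex Recovery)

In each case we apply (8) with equal weights. We also use a consequence of the Gaussian Poincaré inequality: if $Z$ is a $1$-Lipschitz function of $G$ and $\mathbb EZ\le a$, then $\mathbb E(Z-a)_+^2\le1$.

(i) Use the indicators of the subspaces, as in Corollary 1.

(ii) A collection of $W$ hyperplanes cuts $\mathbb R^k$ into at most $(W+1)^k$ regions. By induction over the layers, the network has at most $(W+1)^{kL}$ affine pieces. Each has an image of dimension at most $k$, so (i) applies.

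(iii) For each of the $\binom ns^2$ blocks, let $f_j$ be $2\sqrt s$ times the nuclear norm on matrices supported in that block, and $+\infty$ elsewhere. Let $x$ be supported in block $j$, with compact singular value decomposition $U\Lambda V^\top$ and rank at most $r$.

Subgradients at $x$ are unconstrained outside the block. Inside it, they are the matrices $2\sqrt s\,UV^\top+Z$ with

$$U^\top Z=0,\qquad ZV=0,\qquad\|Z\|_{\rm op}\le2\sqrt s.$$

The two linear constraints define a subspace of codimension at most $2rs$, and $UV^\top$ is orthogonal to it. Let $G_j$ be the $s\times s$ block of $G$, so that $\mathbb E\|G_j\|_{\rm op}\le2\sqrt s$. Choose $Z$ by projecting $G_j$ onto that subspace and clipping the singular values at $2\sqrt s$. The projection does not increase the operator norm, so

$$D_{f_j}(x)\le2rs+4rs+s\,\mathbb E\big(\|G_j\|_{\rm op}-2\sqrt s\big)_+^2\le7rs.$$

Finally, $\log\binom ns^2\le2s\log(en/s)$.

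(iv) Let $N_x$ be the normal space at $x\in\Sigma$. By Federer (1959, Theorem 4.18),

$$\langle\nu,z-x\rangle\le\frac{\|\nu\|\,\|z-x\|^2}{2\tau}\qquad\text{for }z\in\Sigma,\ \nu\in N_x.$$

Let $\Sigma_j$ be a nonempty intersection of $\Sigma$ with a covering ball, and let $c_j$ be the center of that ball. Put $q(z)=\frac{\sqrt d}{2\tau}\|z-c_j\|^2$ and $K_x=\{\nu\in N_x:\|\nu\|\le\sqrt d\}$. Define the penalty

$$f_j(z)=\sup_{x\in\Sigma_j,\ \nu\in K_x}\big\{q(x)+\langle\nabla q(x)+\nu,z-x\rangle\big\}.$$

By Federer's inequality, each affine function in the supremum is at most $q$ on $\Sigma$. Hence $f_j=q$ on $\Sigma_j$, and $\partial f_j(x)\supset\nabla q(x)+K_x$ for $x\in\Sigma_j$. For such $x$, we have $\|\nabla q(x)\|\le1$ and

$$D(K_x)\le k+\mathbb E\big(\|G\|-\sqrt d\big)_+^2\le k+1.$$

Therefore $D_{f_j}(x)\le(\sqrt{k+1}+1)^2\le2k+4$, and (8) gives the stated bound. ∎

## B Limitations

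**(a) Computation.** Theorem 2 is an existence result. Hardness results for sparse regression (Zhang et al., 2014) suggest that the seminorm in Corollary 2 is expensive to evaluate for some designs.

**(b) Observation model.** We assume Gaussian noise of known level in (1) and Gaussian measurements in (2). One penalty serves all signals, but the success event in Proposition 1(b) depends on the signal. We do not prove that one measurement matrix recovers all of $\Sigma$ simultaneously.

**(c) Scope of optimality.** The best constant in (6) lies in $[2,3]$, and we have not determined it. Inequality (6) compares the largest normalized risk over noise levels. We do not know whether the Brenier penalty is within a constant of the best convex penalty at each fixed noise level.
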